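# PATTERN SEARCH AND THE MINIMUM PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abramson showed that pattern search with an orthonormal basis and its negatives cannot converge to a stationary point whose Hessian has negative trace. The case of equality contains every saddle point of every harmonic function. We determine how many directions a fixed pattern needs in order to exclude these points too. For real analytic objectives on $\mathbb R^n$, consider interior stationary points of order at most $m$ near which the positive eigenvalues of the Hessian sum to at most $\kappa$ times the total magnitude of the negative ones. For fixed $n$ and $\kappa\ge1$, the least number of directions that prevents every refining subsequence from converging to such a point is $\Theta(\log m)$ if $n=2$ and $\Theta(m^{n-2})$ if $n\ge3$. In the plane, an explicit pattern of $\lceil\log_2m\rceil+9$ directions drives $|p|$ to zero from every starting point, for every nonconstant complex polynomial $p$ of degree at most $m$. No pattern with at most $1+\frac12\log_2m$ directions does so.

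**Key words.** pattern search, derivative-free optimization, degenerate saddle points, minimum principle, polynomial roots

## 1. Introduction

We study generalized pattern search (GPS) for the problem

$$\min_{x\in X}f(x),\tag{1.1}$$

where $X\subseteq\mathbb R^n$ is a polyhedron, possibly the whole space, and $n\ge2$.

Torczon [18] and Audet and Dennis [5] proved that limits of refining subsequences are stationary when $f$ is smooth. Audet [3] showed that they can violate the second order necessary condition. Abramson [1] found a part of that condition which survives: if the pattern contains an orthonormal basis and its negatives, then the Hessian at the limit has nonnegative trace.

Two of the examples in [1] stall at the origin, namely $-x^2y^2$ and $xy$. Both have trace zero there, and both are superharmonic. The minimum principle says that a nonconstant superharmonic function has no interior local minimizer. This suggests a question. *Can a fixed finite pattern make GPS obey the minimum principle, and how many directions does that take?*

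The answer depends on the *order* of the stationary point, which is the degree of the first nonconstant Taylor term. No finite pattern handles all orders. For analytic functions and orders up to $m$, the optimal number of directions in fixed dimension is

$$\Theta(\log m)\quad(n=2),\qquad\qquad\Theta(m^{n-2})\quad(n\ge3).$$

The same rates hold when superharmonicity is weakened to a fixed bound on the ratio of positive to negative curvature near the point. They are smaller than one might expect. Extending the argument of [1], so that no single poll can fail on a nonconstant harmonic polynomial of degree at most $m$, takes $\Theta(m^{n-1})$ directions. The saving comes from using the convergence of the unsuccessful iterates.

Later direct search methods obtain a positive semidefinite Hessian through dense sets of directions [2] or approximate eigenvectors [12]. That condition holds trivially at a saddle of order three or more. The covering step of [4] reaches local minimizers, but it uses a dense set of trial points. For complex roots, walking downhill along a few directions goes back to Ward [19], and Bach [6] discussed its practical breakdown. Kalantari [14] leaves critical points of a polynomial by computing higher derivatives. Our planar pattern only compares values of $|p|$.

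The closest counting result we know is due to Bannai, Okuda, and Tagami [7]. They place $O(m^{n-2})$ points on one parallel of the sphere so that every harmonic form of the single degree $m$ sums to zero over them. We also use parallels. However, we need a strictly negative value, for all degrees at once, under a nonlinear differential inequality, and from a poll center that need not be the saddle.

We do not treat limit points on the boundary of $X$ or rates of convergence.

Section 2 describes the algorithm and the class of saddle points, and Section 3 lists the known results that we use. The lower bounds are in Section 4 and the upper bounds in Section 5. Section 6 concludes.

**Notation.** $B(x,s)$ is the closed Euclidean ball, and $e_i$ is a coordinate vector. A *form* is a homogeneous polynomial. A *$\delta$-net* of a sphere is a subset within distance $\delta$ of each of its points. The unit sphere of $\mathbb R^\nu$ has $\delta$-nets with $O(\delta^{1-\nu})$ points. We identify $\mathbb R^2$ with $\mathbb C$.

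## 2. The Algorithm and a Class of Saddle Points

A *pattern* is a finite positive spanning set $D$ of nonzero vectors in $G\mathbb Z^n$, where $G$ is a nonsingular matrix. The patterns that we construct have $G=I$.

At iteration $k$, GPS has an iterate $x_k$ and a mesh size $\Delta_k>0$. An optional SEARCH step tries finitely many mesh points. The mesh contains $x_k$ plus $\Delta_k$ times any nonnegative integer combination of $D$. If no trial point improves on $x_k$, the POLL step tries the points $x_k+\Delta_kd$, $d\in D$. Infeasible points are rejected.

A point with a strictly smaller value becomes $x_{k+1}$, and the mesh size is then kept or increased. If there is no such point, the iteration is *unsuccessful*, $x_{k+1}=x_k$, and the mesh size is reduced. All updates multiply $\Delta_k$ by bounded integer powers of a rational $\tau>1$; see [1, 5].

A *refining subsequence* consists of unsuccessful iterations along which $\Delta_k\to0$. We call the limit of a convergent one a *refined point*.

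For $\kappa\ge1$ and a symmetric matrix $H$ with eigenvalues $\lambda_i$, put

$$\mathcal P_\kappa(H)=\sum_{\lambda_i>0}\lambda_i+\kappa\sum_{\lambda_i<0}\lambda_i=\min\{\operatorname{tr}(AH):I\preceq A\preceq\kappa I\}.$$

This is Pucci's minimal operator [8]. It is positively homogeneous, superadditive, and monotone in the semidefinite order. Also $\mathcal P_\kappa\le\mathcal P_1=\operatorname{tr}$.

**DEFINITION 2.1.** *A stationary point $\hat x$ of $f$ is a $\kappa$-saddle if $f$ is real analytic and nonconstant near $\hat x$ and, for some constant $C$,*

$$\mathcal P_\kappa(\nabla^2f(x))\le C\|\nabla f(x)\|\quad\text{for all $x$ near }\hat x.\tag{2.1}$$

*Its order is the degree of the first nonzero term in the Taylor series of $f-f(\hat x)$ at $\hat x$.*

By Hopf's minimum principle [11], a $\kappa$-saddle is never a local minimizer. We allow it to be a maximizer. Every stationary point of a nonconstant analytic superharmonic function is a $1$-saddle. Every stationary point of an analytic function whose Hessian has a negative eigenvalue is a $\kappa$-saddle of order two, once $\kappa$ is large enough.

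**DEFINITION 2.2.** *A pattern excludes $\kappa$-saddles of order at most $m$ if no run of GPS with that pattern, on any problem (1.1), has such a point as a refined point in the interior of $X$. The least size of such a pattern is $N(n,\kappa,m)$.*

The starting point, the SEARCH step, the polling order, and the mesh updates are all arbitrary in this definition. Throughout, $m\ge2$.

## 3. Known Results

**THEOREM 3.1** [5, 18]. *If the iterates are bounded, then a refined point exists. A refined point in the interior of $X$, near which $f$ is continuously differentiable, is stationary.*

The next result is the one that we extend.

**THEOREM 3.2** [1, Theorem 5.9]. *Let $X=\mathbb R^n$, let the iterates be bounded, and let $D$ contain an orthonormal basis and its negatives. If $f$ is twice continuously differentiable near a refined point $\hat x$, then $\operatorname{tr}\nabla^2f(\hat x)\ge0$.*

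We also need two classical facts.

**LEMMA 3.3** (Dirichlet [13]). *Given real numbers $\alpha_1,\dots,\alpha_j$ and an integer $Q\ge2$, there is an integer $1\le\ell\le Q^j$ such that each $\ell\alpha_i$ is within $1/Q$ of an integer.*

**LEMMA 3.4** (curve selection [16]). *Let $Y$ be defined near $0$ by finitely many analytic equations and inequalities, and let $0\in\overline Y$. Then there is an analytic curve $\gamma$ with $\gamma(0)=0$ and $\gamma(t)\in Y$ for all small $t>0$.*

## 4. Patterns with Too Few Directions

**EXAMPLE 4.1.** *Minimize $|1+z^4|^2$ from $z=0$, with $D=\{\pm1,\pm i\}$ and an empty SEARCH step. Since $d^4=1$ for each $d\in D$, the algorithm never moves. The Hessian at $0$ vanishes, so no second order test reveals the failure. Adding the directions $\pm1\pm i$ repairs this instance, but the enlarged pattern stalls on $|1+z^8|^2$.*

Every pattern fails in a similar way. For $n\ge3$, the harmonic forms of degree $m$ make up a space of dimension

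$$H_m=\binom{m+n-2}{n-2}+\binom{m+n-3}{n-2}\ge\frac{2m^{n-2}}{(n-2)!}.$$

**THEOREM 4.2.** *For every $\kappa\ge1$, we have $N(2,\kappa,m)>1+\frac12\log_2m$, and $N(n,\kappa,m)>H_m$ for $n\ge3$. If $n=2$ and $|D|\le1+\frac12\log_2m$, then GPS can stall at $0$ on $|1+cz^\ell|^2$, for some $|c|=1$ and $2\le\ell\le m$.*

*Proof.* For the bounds on $N$, it suffices to find a nonzero harmonic form $h$, of degree between $2$ and $m$, with $h\ge0$ on $D$. The origin is then a $\kappa$-saddle of $h$. A run that starts there with an empty SEARCH step never moves.

Let $n\ge3$ and $|D|\le H_m$. The map $h\mapsto(h(d))_{d\in D}$ on harmonic forms of degree $m$ either has a nontrivial kernel or is bijective. In both cases the required $h$ exists.

Let $n=2$ and $4^{|D|-1}\le m$. Write $\vartheta_j$ for the arguments of the directions. Lemma 3.3 gives $\ell\le m$ with $\cos\ell(\vartheta_j-\vartheta_1)\ge0$ for all $j$. Since $D$ positively spans, $\ell\ge2$. Take $c=e^{-i\ell\vartheta_1}$ and $h(z)=\operatorname{Re}(cz^\ell)$. The last assertion follows from $|1+cz^\ell|\ge1+h(z)$. ∎

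These runs start at the saddle. The next theorem shows that the same rates are needed even if one ignores all runs that reach the saddle exactly.

**THEOREM 4.3.** *Suppose that $n=2$ and $36^{|D|}\le m$, or that $n\ge3$ and $2|D|\le H_m$. Then there are a harmonic polynomial $f$, with a stationary point of order at most $m$ at $0$, and a run of GPS that has $0$ as a refined point but never visits it. The run uses $\tau=2$ and a SEARCH step with at most one point.*

*Proof.* Let $d_0$ be a shortest direction. The vectors $d\pm d_0/3$, $d\in D$, have length at least $2\|d_0\|/3$. They span at most $2|D|-1$ lines, one of which contains $d_0$. We construct $f$ and an even $\ell\ge2$ such that

$$\tfrac12\|z\|^\ell\le f(z)\le\tfrac32\|z\|^\ell\quad\text{on these lines}.\tag{4.1}$$

For $n=2$, apply Lemma 3.3 with $Q=6$ to the angles between the lines and $d_0$, divided by $\pi$. This gives (4.1) for some $f=\operatorname{Re}(cz^\ell)$ with $|c|=1$ and even $\ell\le2\cdot6^{2|D|-2}\le m$.

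For $n\ge3$, take a nonzero harmonic form of degree $m$ that vanishes on the lines. For each line, with unit vector $\omega$, add the zonal harmonic $\|z\|^\ell P_\ell(\omega^Tz/\|z\|)$. Here $P_\ell$ is the Gegenbauer polynomial normalized by $P_\ell(1)=1$. Since $P_\ell(t)\to0$ for $|t|<1$ [17], (4.1) holds for all large even $\ell>m$.

By (4.1), a poll with mesh size $\Delta$ at $\pm\Delta d_0/3$ fails. After the mesh size is halved to $\Delta'$, the iterate is $\pm2\Delta'd_0/3$. The SEARCH step now tries $\mp\Delta'd_0/3$, which is better by (4.1). This is a mesh point: positive spanning and rationality make some $-jd_0$, $j\ge1$, a nonnegative integer combination of $D$, and adding $(j-1)d_0$ gives $-d_0$. Keep the mesh size and repeat. ∎

## 5. Exclusion Theorems

We first reduce the problem to one about polynomials. A *supersolution* is a polynomial $u$ with $\mathcal P_\kappa(\nabla^2u)\le0$ everywhere.

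**DEFINITION 5.1.** *Let $\mathcal S$ be the set of supersolutions of degree at most $m$ with $u(0)=0$. Let $\mathcal H$ consist of the forms in $\mathcal S$. Let $\mathcal C$ consist of the $u\in\mathcal S$ whose directional derivative $\partial_\omega u$ is constant for some unit vector $\omega$. A finite set detects a family if every nonzero member of the family is negative at some point of the set.*

The three families are closed cones in a finite-dimensional space. The next lemma shows that an unsuccessful poll near a $\kappa$-saddle only sees translates of members of $\mathcal H$, or members of $\mathcal C$. Its use of curve selection is of the kind found in [15].

**LEMMA 5.2.** *Suppose that a refined point in the interior of $X$ is a $\kappa$-saddle of order $\ell\le m$. Then at least one of the following holds.*

(a) *There are a nonzero $h\in\mathcal H$ of degree $\ell$ and a point $y$ with $h(y+d)\ge h(y)\ge0$ for all $d\in D$.*

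(b) *Some nonzero $u\in\mathcal C$ is nonnegative on $D$.*

*Proof.* Put the refined point at $0$. We work along the refining subsequence and pass to further subsequences freely. Define

$$f_k(z)=f(x_k+\Delta_kz)-f(x_k),\qquad a_k=\max_{1\le|\alpha|\le\ell}\Delta_k^{|\alpha|}|\partial^\alpha f(x_k)|.$$

Some derivative of order $\ell$ is nonzero at $0$, so $a_k\ge c\Delta_k^\ell$ with $c>0$. The derivatives of order $\ell+1$ of $f_k/a_k$ are therefore $O(\Delta_k)$ on bounded sets. Hence $f_k/a_k$ converges locally in $C^\ell$ to a nonzero polynomial $u$ of degree at most $\ell$, with $u(0)=0$.

By (2.1), $\mathcal P_\kappa(\nabla^2f_k)\le C\Delta_k\|\nabla f_k\|$, so $u\in\mathcal S$. The poll points are eventually feasible and the polls fail, so $u\ge0$ on $D$.

Suppose first that $x_k/\Delta_k\to y$, and let $h$ be the leading Taylor form of $f-f(0)$. Then $\Delta_k^{-\ell}f_k\to h(y+\cdot)-h(y)$, so $u$ is a positive multiple of this polynomial. Thus $h\in\mathcal H$. The values $f(x_k)$ are nonincreasing and tend to $f(0)$, so $h(y)\ge0$. This gives (a).

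Otherwise we may assume that $\Delta_k/\|x_k\|\to0$ and $x_k/\|x_k\|\to\omega$. We claim that $\partial_\omega u$ is constant, which gives (b). If it is not, then $\partial_\omega\partial^\alpha u(0)\ne0$ for some $\alpha$ with $1\le|\alpha|<\ell$. Put $g=\partial^\alpha f$ and $b_k=a_k\Delta_k^{-|\alpha|-1}$. Then

$$|g(x_k)|\le\Delta_kb_k,\qquad\|\nabla g(x_k)\|\le\sqrt n\,b_k,\qquad\frac{x_k^T\nabla g(x_k)}{\|x_k\|\,b_k}\to\partial_\omega\partial^\alpha u(0)\ne0.$$

In particular $g(x_k)/x_k^T\nabla g(x_k)\to0$. So, for some $\eta>0$, the point $(0,0)$ lies in the closure of

$$\{(x,s):\ g(x)=s\,x^T\nabla g(x),\ \ (x^T\nabla g(x))^2>\eta^2\|x\|^2\|\nabla g(x)\|^2\}.$$

Let $(\gamma(t),s(t))$ be a curve in this set given by Lemma 3.4, and let $j\ge1$ be the order of vanishing of $\gamma$. Then $t\gamma'=j\gamma+O(t\|\gamma\|)$. The analytic function $\Gamma=g\circ\gamma$ therefore satisfies

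$$t\Gamma'(t)=(j+O(t))\,\gamma^T\nabla g(\gamma)\ne0$$

for small $t>0$. It follows that $\Gamma/(t\Gamma')=s(t)/(j+O(t))\to0$. This is impossible, because $t\Gamma'/\Gamma$ tends to the finite order of vanishing of $\Gamma$. ∎

A pattern with two length scales handles both alternatives. The short directions keep the poll center close to the saddle, and the long ones then find descent.

**LEMMA 5.3.** *If $E_0$ detects $\mathcal H$ and $E_1$ detects $\mathcal C$, then $N(n,\kappa,m)\le|E_0|+|E_1|$.*

*Proof.* The members of unit norm in each family form a compact set, so detection persists under small perturbations of the points. Both families are invariant under dilation of the variable. We may therefore take $E_0,E_1\subset\mathbb Z^n\setminus\{0\}$. Since $\mathcal C$ contains the linear functions, $E_1$ positively spans.

Consider $D=LE_0\cup E_1$ for a positive integer $L$. It rules out alternative (b). Suppose that (a) holds for a sequence $L_j\to\infty$, with points $y_j$ and forms $h_j$ of unit norm. We may assume that the degree $\ell$ is fixed and that $h_j\to h$.

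If $\{y_j\}$ has a bounded subsequence, take limits in $h_j(y_j/L_j+d)\ge h_j(y_j/L_j)$ for $d\in E_0$. This gives $h\ge0$ on $E_0$, a contradiction.

Otherwise assume that $\|y_j\|\to\infty$ and $y_j/\|y_j\|\to\omega$. Let $u_j$ be $h_j(y_j+\cdot)-h_j(y_j)$, scaled to unit norm, and assume that $u_j\to u\in\mathcal S$. Euler's identity gives

$$\nabla^2u_j(z)\,(y_j+z)=(\ell-1)\nabla u_j(z).$$

Dividing by $\|y_j\|$ shows that $\nabla^2u\,\omega\equiv0$. Thus $u$ is a nonzero member of $\mathcal C$ that is nonnegative on $E_1$, again a contradiction. ∎

### 5.1. Results in the Plane

For $n=2$ and $\kappa=1$ the construction can be made explicit.

**THEOREM 5.4.** *Let $J=\lceil\log_2m\rceil$ and $M=2^J$. The pattern*

$$D_m=\{\pm e_1,\ \pm e_2,\ (1,-1),\ (8M,M)\}\cup\{(8M,\,M+2^j):4\le j\le J+6\},$$

*which has $J+9$ directions, excludes $1$-saddles of order at most $m$.*

*Proof.* We rule out both alternatives of Lemma 5.2. We use the fact that a superharmonic polynomial with a local minimizer is constant.

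If $u\in\mathcal C$, then $\nabla^2u$ is singular and has nonpositive trace, so $u$ is concave. If also $u(\pm e_i)\ge0$, then $0$ is a local minimizer, and $u=0$. This rules out (b).

Suppose that (a) holds with $\ell=2$, and put $u=h(y+\cdot)-h(y)$. The four numbers $u(\pm e_i)$ are nonnegative and sum to $\operatorname{tr}\nabla^2h\le0$. They all vanish, so $u=cz_1z_2$ with $c\ne0$. This is negative at $(1,-1)$ or at $(8M,M)$, a contradiction.

Now let $\ell\ge3$. In polar coordinates, $h=r^\ell\phi(\vartheta)$ with $\phi''+\ell^2\phi\le0$. If $\phi\ge0$ on an interval, then $\phi>0$ in its interior, because an interior zero would be a local minimizer of $h$. For $\beta-\alpha=\pi/\mu$, integration by parts gives

$$\mu\big(\phi(\alpha)+\phi(\beta)\big)+(\ell^2-\mu^2)\int_\alpha^\beta\phi(\vartheta)\sin\mu(\vartheta-\alpha)\,d\vartheta\le0.$$

This has two consequences, as in Sturm's comparison theorem.

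(i) If $\phi\ge0$ at the ends of an interval shorter than $\pi/\ell$, then $\phi\ge0$ on the whole interval. Otherwise, apply the inequality on a maximal subinterval where $\phi<0$.

(ii) The function $\phi$ is not nonnegative on any interval longer than $\pi/\ell$. Otherwise, apply the inequality with $\mu=\ell$ in the interior of that interval.

We next show that $\|y\|\le\ell$. If not, the smallest sector containing the four points $y\pm e_i$ has angle at most $2\arcsin(1/\|y\|)<\pi/\ell$. By (i), $\phi>0$ inside this sector. There $\chi=\phi^{1/\ell}$ satisfies $\chi''\le-\ell\chi\le-\chi$, so $h^{1/\ell}=r\chi$ is concave on the sector. Hence $h\ge h(y)$ on the convex hull of the four points. This makes $y$ a local minimizer of $h$, a contradiction.

Thus $\|y\|\le M$. The polar angle of $y+(8M,M+s)$ is

$$\vartheta(s)=\arctan\frac{M+y_2+s}{8M+y_1},$$

which is increasing and strictly concave for $s\ge0$. By (a), $\phi(\vartheta(s))\ge0$ for $s=0,2^4,2^5,\dots,64M$. Moreover,

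$$\vartheta(16)-\vartheta(0)\le\frac{16}{7M}<\frac\pi\ell,\qquad\vartheta(64M)-\vartheta(0)\ge\arctan\frac{64}9-\arctan\frac27>\frac\pi3\ge\frac\pi\ell.$$

Let $j\geq 4$ be the first index with $\vartheta(2^j)-\vartheta(0)>\pi/\ell$. For $4\le i<j$, strict concavity gives

$$\vartheta(2^{i+1})-\vartheta(2^i)<\vartheta(2^i)-\vartheta(0)\le\pi/\ell.$$

By (i), $\phi\ge0$ on $[\vartheta(0),\vartheta(2^j)]$. This contradicts (ii). ∎

**COROLLARY 5.5.** *Let $p$ be a complex polynomial with $1\le\deg p\le m$. Every run of GPS on $|p|^2$ over $\mathbb C$ with pattern $D_m$ satisfies $p(x_k)\to0$. If the SEARCH step is empty and the mesh size is never increased, then $\{x_k\}$ converges to a root.*

*Proof.* The level sets of $f=|p|^2$ are compact, so Theorem 3.1 gives a stationary refined point $\hat x$. Suppose that $p(\hat x)\ne0$. Near $\hat x$ we have

$$\operatorname{tr}\nabla^2f=4|p'|^2=\|\nabla f\|^2/f,$$

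so (2.1) holds with $\kappa=1$. Write $p(\hat x+w)=p(\hat x)+cw^\ell+\cdots$ with $c\ne0$. The leading form of $f-f(\hat x)$ is $2\operatorname{Re}(\overline{p(\hat x)}\,cw^\ell)$, and $\ell\le m$. This contradicts Theorem 5.4.

Hence $p(\hat x)=0$, and $p(x_k)\to0$ by monotonicity. Under the additional hypotheses, $\Delta_k\to0$ and so $x_{k+1}-x_k\to0$. A bounded sequence with this property and finitely many accumulation points converges. ∎

### 5.2. Results in Every Dimension

We now construct the sets $E_0$ and $E_1$ of Lemma 5.3 for all $n$ and $\kappa$. The first three lemmas concern polynomials on $\mathbb R^\nu$. They are standard in kind: a Hopf barrier, a maximum principle for narrow regions [8, 11], and a weighted Bernstein inequality [9]. We prove the versions that we need. Put

$$\theta=3^{-\kappa\nu}-4^{-\kappa\nu}\in(0,1).$$

**LEMMA 5.6.** *Let $Z$ be a supersolution, and let $a\ge0$.*

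(a) *Let $\Omega$ be an open set disjoint from $B(x,s)$. If $Z\ge0$ on $\overline\Omega\cap B(x,4s)$ and $Z\ge a$ on $\partial\Omega\cap B(x,4s)$, then $Z\ge\theta a$ on $\overline\Omega\cap B(x,3s)$.*

(b) *If $Z\ge0$ on $B(x,4s)$ and $Z\ge a$ on $B(x,s)$, then $Z\ge\theta a$ on $B(x,3s)$.*

(c) *If $Z$ has a local minimizer, then $Z$ is constant.*

*Proof.* We may assume that $a>0$. Let $p=\kappa\nu$ and $b(z)=a[(s/\|z-x\|)^p-4^{-p}]$. The eigenvalues of $\nabla^2b$ are a common positive multiple of $p+1,-1,\dots,-1$. Hence $\mathcal P_\kappa(\nabla^2b)>0$, and $Z-b$ has no local minimizer away from $x$.

The minimum of $Z-b$ over $\overline\Omega\cap B(x,4s)$ is therefore attained on $\partial\Omega$ or on the outer sphere. It is nonnegative in both places, which proves (a). For (b), take $\Omega=\mathbb R^\nu\setminus B(x,s)$.

For (c), subtract the minimum value. If $Z$ is nonconstant, it is positive on some small ball arbitrarily near the minimizer. Repeated use of (b) along a segment makes it positive at the minimizer, which is absurd. ∎

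We call one application of (b) a *move*. It carries a lower bound from $B(x,s)$ to any ball contained in $B(x,3s)$, at the cost of a factor $\theta$.

**LEMMA 5.7.** *There is $c_0=c_0(\nu,\kappa)>0$ with the following property. Let $W>0$ and $t$ be $C^2$ functions near $z$, and let $s,\Lambda>0$. Suppose that $s\Lambda\le c_0$ and that, at $z$,*

$$\|\nabla W\|\le\Lambda W,\quad\|\nabla^2W\|\le\Lambda^2W,\quad1\le\|\nabla t\|\le2,\quad\|\nabla^2t\|\le\Lambda,\quad0<t<s.$$

*Put $\psi=W\,(1+4t(s-t)/s^2)$. If $Z$ is a supersolution, then $Z/\psi$ has no negative local minimum at $z$.*

*Proof.* Differentiation gives $-\nabla^2\psi=8Ws^{-2}\nabla t\,\nabla t^T+R$, where $\|R\|\le CW(\Lambda^2+\Lambda/s)$ for an absolute constant $C$. Thus

$$\mathcal P_\kappa(-\nabla^2\psi)\ge8Ws^{-2}-\kappa\nu\|R\|>0$$

if $c_0$ is small. A local minimum of $Z/\psi$ with value $-\beta<0$ would be a local minimum of $Z+\beta\psi$. It would give $\nabla^2Z\succeq-\beta\nabla^2\psi$, and hence $\mathcal P_\kappa(\nabla^2Z)>0$. ∎

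Note that $W\le\psi\le2W$ where $0\le t\le s$, and that $\psi=W$ where $t=0$ or $t=s$.

**LEMMA 5.8.** *Let $q\ge0$, $z_0\in\mathbb R^\nu$, and $W(z)=(1+m^2\|z-z_0\|^2)^q$. Let $Z$ be a polynomial of degree at most $m$ with $|Z|\le aW$ on the unit sphere $S$. Then*

$$|Z(z)-Z(z')|\le C_q\,a\,m\|z-z'\|\,W(z)\qquad(z,z'\in S,\ \|z-z'\|\le1/m),$$

*where $C_q$ depends only on $q$.*

*Proof.* The case $\nu=1$ is trivial. Otherwise, the restriction of $Z$ to a great circle through $z$ and $z'$ is a trigonometric polynomial $F$ of degree at most $m$. Fix a Schwartz function $\varphi$ with $\int e^{-i\xi v}\varphi(v)\,dv=1$ for $|\xi|\le1$. Then

$$F'(\vartheta)=m\int F(\vartheta-v/m)\,\varphi'(v)\,dv.$$

Bound the integrand by means of $W(w)\le2^q(1+m^2\|w-z\|^2)^qW(z)$, and integrate $F'$ along the arc from $z$ to $z'$. ∎

The next proposition is a discrete form of the minimum principle. Its proof plays a small negative part against a definite positive part, an idea also used for the boundary Harnack inequality in [10].

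**PROPOSITION 5.9.** *For $\nu\ge1$ there is $\epsilon=\epsilon(\nu,\kappa)>0$ such that every finite $(\epsilon/m)$-net $E$ of the unit sphere $S\subset\mathbb R^\nu$ detects the family $\mathcal S$ on $\mathbb R^\nu$.*

*Proof.* If $\nu=1$, then $E=\{\pm1\}$ and supersolutions are concave, so the claim follows from Lemma 5.6(c).

Let $\nu\ge2$ and $q=\log(1/\theta)/\log(4/3)$. Constants $C$ below depend only on $\nu$ and $\kappa$. We first fix a small $\sigma\le1/10$ and then a small $\epsilon$, both independent of $m$. Put $s=\sigma/m$ and $\rho=1-s$.

Suppose that a nonzero $u\in\mathcal S$ is nonnegative on $E$. By Lemma 5.6(c), the minimum of $u$ over $B(0,\rho)$ is attained at a point $z_0=\rho\zeta$ with $\zeta\in S$. Since $u(z_0)\le0$, the supersolution $Z=u-u(z_0)$ is nonnegative on $B(0,\rho)\cup E$. Take $W$ as in Lemma 5.8. Let $a=\max_S|Z|/W$, attained at $\eta\in S$.

*Step 1: the negative part is small.* Lemma 5.8 gives $Z\ge-C\epsilon aW$ on $S$. Apply Lemma 5.7 in the shell $\rho\le\|z\|\le1$, with $t=\|z\|-\rho$ and $\Lambda=Cm$. This is allowed for small $\sigma$. A negative minimum of $Z/\psi$ can only occur on $S$, so

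$$Z\ge-C\epsilon aW\quad\text{on }B(0,1).\tag{5.1}$$

If $a=0$, then $z_0$ is a local minimizer, which is impossible. So $a>0$, and for small $\epsilon$ we have $Z(\eta)=aW(\eta)$.

*Step 2: positivity enters the ball.* For $\xi\in S$ and $s\le\delta\le1/2$, put

$$Q(\xi,\delta)=B((\rho-\delta)\xi,\ \delta/4).$$

For small $\sigma$, Lemma 5.8 gives $Z\ge aW(\eta)/2$ on $S\cap B(\eta,10s)$. Also $W\le CW(\eta)$ on $B(\eta,10s)$. Apply Lemma 5.6(a) to $Z+C\epsilon aW(\eta)$, with $\Omega$ the open unit ball and with the exterior ball $B((1+2s)\eta,2s)$. For small $\epsilon$ this gives

$$Z\ge\tfrac14\theta aW(\eta)\quad\text{on }Q(\eta,s).$$

*Step 3: positivity travels to $\zeta$.* The fourfold enlargement of $Q(\xi,\delta)$ lies in $B(0,\rho)$, where $Z\ge0$. One move leads from $Q(\xi,\delta)$ to $Q(\xi,\delta')$ if $\frac34\delta\le\delta'\le\frac43\delta$. One move also leads to $Q(\xi',\delta)$ if $\|\xi-\xi'\|\le\delta/2$.

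Let $\delta^*=\max\{s,\|\eta-\zeta\|/4\}$. Go from $Q(\eta,s)$ to $Q(\eta,\delta^*)$, then along a great circle to $Q(\zeta,\delta^*)$, and then to $Q(\zeta,s)$. The arc has length at most $2\pi\delta^*$, so the whole trip takes at most $2\log_{4/3}(\delta^*/s)+15$ moves. The bound is multiplied by at least $\theta^{15}(\delta^*/s)^{-2q}$.

Since $\|\eta-\zeta\|\le2\|\eta-z_0\|$, we have $(\delta^*/s)^{2q}\le\sigma^{-2q}W(\eta)$. Therefore

$$Z\ge\tfrac14\theta^{16}\sigma^{2q}a\quad\text{on }Q(\zeta,s).$$

*Step 4: contradiction.* By (5.1), $Z+C\epsilon a\ge0$ on $B(0,1)\cap B(z_0,2s)$. For this function, make two moves with balls of radius $s/4$, from center $(1-2s)\zeta$ to $(1-\frac32s)\zeta$ and then to $z_0$. Since $Z(z_0)=0$, we obtain

$$C\epsilon a\ge\tfrac14\theta^{18}\sigma^{2q}a.$$

This is false for small $\epsilon$. ∎

**COROLLARY 5.10.** *For fixed $n\ge2$ and $\kappa$, a set of $O(m^{n-2})$ points detects $\mathcal C$.*

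*Proof.* In each coordinate hyperplane take the net of Proposition 5.9, for dimension $n-1$ and parameter $n\kappa$. Add the vectors $\pm e_i$.

Let $u\in\mathcal C$ be nonzero, with $\partial_\omega u\equiv c$. Choose $i$ with $\omega_i^2\ge1/n$. Let $\Pi:\mathbb R^n\to\mathbb R^{n-1}$ be the projection along $\omega$ onto $\{z_i=0\}$, and let $v$ be the restriction of $u$ to this hyperplane. Then

$$u(z)=v(\Pi z)+cz_i/\omega_i,\qquad\nabla^2u=\Pi^T(\nabla^2v)\Pi,\qquad I\preceq\Pi\Pi^T\preceq nI.$$

If $I\preceq A\preceq\kappa I$, then $I\preceq\Pi A\Pi^T\preceq n\kappa I$. Hence $\mathcal P_{n\kappa}(\nabla^2v)\le0$. If $v\ne0$, it is negative at a point of the net. If $v=0$, then $u$ is negative at $e_i$ or $-e_i$. ∎

For forms, a narrow band around the equator suffices for each range of degrees.

**PROPOSITION 5.11.** *For fixed $\kappa$, the family $\mathcal H$ is detected by a set of $O(\log m)$ points if $n=2$, and by a set of $O(m^{n-2})$ points for fixed $n\ge3$.*

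*Proof.* Take $\theta$ for $\nu=n$. We fix the following in order, depending only on $n$ and $\kappa$:

- a small $\sigma>0$;
- an integer $J\ge4$ with $e^{-J\sigma/32}<\theta$;
- a small $\epsilon>0$;
- an integer $M_0\ge\max\{2,2J\sigma\}$.

For an integer $M\ge M_0$, put $s=\sigma/M$ and $T=Js\le1/2$. Let $F_M$ be an $(\epsilon/M)$-net, with $O(M^{n-2})$ points, of the unit sphere $S'\subset\mathbb R^{n-1}$. Define

$$E^M=\{(\xi,js):\xi\in F_M,\ j\in\mathbb Z,\ |j|\le J\}.$$

We show that $E^M$ detects the homogeneous supersolutions of degree $\ell\in(M/2,M]$. This suffices. Take the union of the sets $E^M$ over $M=2M_0,4M_0,\dots$ with $M<2m$, and add a fixed set from Proposition 5.9 for degrees up to $M_0$. The total size is $O(1+\sum_MM^{n-2})$, as claimed.

Suppose that such a form $h\ne0$ is nonnegative on $E^M$. Write $z=(z',z_n)$ and $r=\|z'\|$. Put

$$a=\max\{|h(\xi,js)|:\xi\in S',\ |j|\le J\}.$$

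Constants $C$ below depend only on $n$ and $\kappa$.

*Step 1: the negative part is small.* Lemma 5.8 with $q=0$ gives $h(\xi,js)\ge-C\epsilon a$ for all $\xi\in S'$ and $|j|\le J$. On each region $js\le z_n/r\le(j+1)s$, $-J\le j<J$, take $W=r^\ell$ and $t=z_n/r-js$.

The quotient $h/\psi$ is homogeneous of degree zero, so it attains its minimum at a point with $r=1$. At such a point with $0<t<s$, Lemma 5.7 applies with $\Lambda=CM$ if $\sigma$ is small. Hence $h\ge-C\epsilon ar^\ell$ wherever $|z_n|\le Tr$. With $\beta=Ce^{J\sigma}\epsilon a$, we obtain

$$h+\beta\ge0\quad\text{on }U=\{z:|r-1|\le T,\ |z_n|\le Tr\}.$$

If $a=0$, then each $(\xi,0)$ is a local minimizer of $h$, which is impossible. So $a>0$. For small $\epsilon$, we then have $h(\eta)=a$ at some $\eta=(\xi_0,t_0)$, where $\xi_0\in S'$ and $t_0\in\{js:|j|\le J\}$. After a reflection we may assume that $t_0\le0$.

*Step 2: positivity enters the band.* Let $\Omega=\{z_n>t_0r\}$ and $x=\eta-2se_n$. The function $z_n-t_0r$ is $2$-Lipschitz, so $B(x,s)$ is disjoint from $\Omega$. Since $J\ge4$, we have $\overline\Omega\cap B(x,4s)\subset U$.

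A point of $\partial\Omega\cap B(x,4s)$ has the form $r(\xi,t_0)$, with $|r-1|\le4s$ and $\|\xi-\xi_0\|\le8s$. By homogeneity and Lemma 5.8, the value of $h$ there is at least $(1-4\sigma)(1-C\sigma)a\ge a/2$. Lemma 5.6(a) gives

$$h+\beta\ge\theta a/2\quad\text{on }B(\eta+\tfrac s2e_n,\ s/16).$$

*Step 3: positivity fills a large ball.* Let $w=(\xi_0,0)$. Join $\eta+\frac s2e_n$ to $w$ by a segment, and join $w$ by a second segment to any point of $B(w,T/4)$. On these segments, $Tr-|z_n|\ge s/2$ and $|r-1|\le T/4$. Their $(s/4)$-neighborhoods therefore lie in $U$.

The two segments can be traversed in at most $10J$ moves, using balls of radius $s/16$ whose centers advance by at most $s/8$. Thus

$$h+\beta\ge\theta^{10J+1}a/2\quad\text{on }B(w,T/4).$$

For small $\epsilon$, this makes $h$ positive on $B(w,T/4)$.

*Step 4: contradiction.* Let $z$ minimize $h$ over $B(w,T/16)$. By Lemma 5.6(b), $h\ge\theta h(z)$ on $B(w,3T/16)$. This ball contains $(1-T/16)z$. Since $h(z)>0$ and $\ell>M/2$, homogeneity gives

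$$\theta\le(1-T/16)^\ell\le e^{-J\sigma/32},$$

contrary to the choice of $J$. ∎

We can now state the main result.

**THEOREM 5.12.** *For fixed $n\ge2$ and $\kappa\ge1$,*

$$N(n,\kappa,m)=\begin{cases}\Theta(\log m),&n=2,\\ \Theta(m^{n-2}),&n\ge3.\end{cases}$$

*The upper bounds are attained by patterns of integer vectors. Moreover,*

$$1+\tfrac12\log_2m<N(2,1,m)\le\lceil\log_2m\rceil+9.$$

*Proof.* The lower bounds are Theorem 4.2. The upper bounds follow from Lemma 5.3, Corollary 5.10, Proposition 5.11, and Theorem 5.4. ∎

**COROLLARY 5.13.** *Let $D$ be a pattern given by Theorem 5.12. Let $f$ be a nonconstant polynomial of degree at most $m$ with $\mathcal P_\kappa(\nabla^2f)\le0$ on $X$, for example a superharmonic one. Then every refined point lies on the boundary of $X$.*

*Proof.* An interior refined point would be stationary by Theorem 3.1. It would then be a $\kappa$-saddle of order at most $m$. ∎

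This can be compared with an argument based on a single poll. Suppose that no poll may fail on any nonconstant harmonic polynomial of degree at most $m$. Then $D$ must detect all such polynomials that vanish at $0$. By the linear algebra in Theorem 4.2, $|D|$ must exceed the dimension of that space. This dimension is $2m$ in the plane and $\Theta(m^{n-1})$ in general, and Proposition 5.9 attains the same order. The smaller patterns of Theorem 5.12 thus allow individual polls to fail, but they do not allow a refining subsequence to converge to a $\kappa$-saddle of order at most $m$.

## 6. Concluding Remarks

The trace condition of [1] can be strengthened to a minimum principle, and we have found the order of the number of directions that this requires.

- For analytic objectives and fixed $n$ and $\kappa$, excluding interior $\kappa$-saddles of order at most $m$ takes $\Theta(\log m)$ directions in the plane and $\Theta(m^{n-2})$ directions for $n\ge3$ (Theorem 5.12).
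- Harmonic polynomials already force these rates, even if runs that visit the saddle are ignored (Theorems 4.2 and 4.3).
- With $\lceil\log_2m\rceil+9$ fixed directions, GPS drives every nonconstant complex polynomial of degree at most $m$ to zero from every starting point. Asymptotically, this count is within a factor of two of the best possible (Corollary 5.5 and Theorem 4.2).

We have not determined the leading constant in the plane, or the dependence of the constants on $n$ and $\kappa$. Analyticity enters through the curve selection step of Lemma 5.2, and we do not know whether the same rates hold for objectives that are only smooth.
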